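# Robust Optimization with relative uncertainty in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust counterparts are called tractable when they are linear or conic problems. The standard running time bounds for such problems, however, depend on the magnitudes of the data or of the solution. This paper removes that dependence for relative uncertainty, where each coefficient may deviate by a fraction of its value, in exchange for some conservatism and a quasi-polynomial running time. Consider a linear problem with arbitrary real data and uncertainty levels $0\le\epsilon<\epsilon'\le1$ at which its robust optimal value is finite. We find a solution that is robust at level $\epsilon$ and costs at most the robust optimum at level $\epsilon'$. The number of arithmetic operations is quasi-polynomial in the dimensions and in $\log(1/(\epsilon'-\epsilon))$, whatever the data. A similar result holds for the trade-off between objective value and worst-case expected violation, relative to solutions with a small additional margin. For semidefinite constraints that are robustly feasible at level $\frac\pi2(1+\theta)\epsilon$, with $0<\epsilon,\theta\le1$, we find a solution that is robust at level $\epsilon$ in time quasi-polynomial in the input length, without assuming a bound on its size. A polynomial bound here would solve mean payoff games in polynomial time. The proofs combine a new way of allowing constraint violation with a recent recursion for such games.

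**Keywords:** robust optimization, relative uncertainty, price of robustness, computational complexity

## 1 Introduction

The coefficients of a practical optimization problem are typically known to a few significant digits. This suggests relative uncertainty: a coefficient $a$ may take any value within $\epsilon|a|$ of $a$, so that zeros remain zero. Ben-Tal and Nemirovski (2000) used this model to show that nominal solutions of NETLIB problems can be badly infeasible. The cost of protection is known as the price of robustness (Bertsimas and Sim, 2004). Roos and den Hertog (2020) lower this price by allowing some worst-case expected violation, which gives a trade-off curve between objective value and violation.

Relative uncertainty treats large and small numbers alike. It is natural to ask whether robust solutions, their price and this curve can be computed with an effort that does so too. The usual notion of tractability, classified in detail by Poss et al. (2026), does not answer this question. For linear problems, the operation counts of ellipsoid and interior point methods grow with the length of the data. For conic problems, they grow with the logarithm of a bound on the solution, which can be exponential. Khachiyan's example $x_1\ge2$, $x_{j+1}\ge x_j^2$ shows this, and small relative perturbations do not cure it; see Pataki and Touzov (2024). Three lines of work are closely related.

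The first seeks exact solutions. Whether linear problems can be solved in a number of operations polynomial in the dimensions is the ninth problem of Smale (1998). The randomized algorithms of Kalai (1992) and Matoušek et al. (1996) take $2^{O(\sqrt{n\log m})}$ operations, up to polynomial factors. Tardos (1986), Vavasis and Ye (1996) and Dadush et al. (2020) obtain polynomial bounds that still depend on the constraint matrix. For semidefinite feasibility, the bound of Porkolab and Khachiyan (1997) is exponential.

The second works with inexact data or with rescaling. The condition numbers of Renegar (1995) measure perturbations in norm, and can be arbitrarily large for a problem that tolerates a deviation of 10% in every coefficient. Chubanov (2015) repeatedly detects a variable that must be small and reduces its scale. Our basic step is similar, but repeating it takes a number of rounds that grows with the logarithm of the range of the solution.

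The third replaces each sum by its largest term. This connects linear problems to mean payoff games (Schewe, 2009; Allamigeon et al., 2014) and generic nonarchimedean semidefinite problems to stochastic games (Allamigeon et al., 2018). OpenAI (2026) recently gave a quasi-polynomial algorithm for mean payoff games. Replacing a sum by its largest term loses a factor up to $n$, however, and so cannot detect an uncertainty of 1%.

In this paper, we keep the sums and allow a little violation. Given a guess for the magnitudes of the variables, we allow violation in proportion to the guessed size of each constraint, and ask how large each variable can then be. The answer is a monotone and homogeneous function of the guess. A very rough fixed point of this function already gives a very accurate solution. The recursion we use to find it, with two weight vectors, two passes and a single call with unchanged weights, is not ours. It is the idea of OpenAI (2026), which we cite from memory. We prove the version we need in full.

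The approach gives the following results, which to our knowledge are new:

- The price of robustness of a linear problem is bracketed between two nearby uncertainty levels at which it is finite, in a quasi-polynomial number of operations that is independent of the data (Theorem 3).
- The same holds for points on the trade-off curve, with a small additional margin in the benchmark (Theorem 4).
- Semidefinite constraints with entrywise relative uncertainty are solved with conservatism $\frac\pi2(1+\theta)$ in quasi-polynomial time, without a bound on the solution (Theorem 5).

Two further results apply outside Robust Optimization. Both concern real linear inequalities in nonnegative variables, and both have data-independent quasi-polynomial bounds:

- Every feasible system is solved up to a prescribed relative error in each coefficient (Theorem 2).
- After uniform random relative perturbations, feasibility is decided exactly with high probability (Corollary 1).

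We do not solve Smale's problem. The exponents in our bounds are large, so the results concern complexity and not practical computation.

Section 2 develops the general algorithm. Section 3 treats linear constraints, Section 4 treats semidefinite constraints and hardness, and Section 5 concludes.

## 2 Proposed Approach

Section 2.1 introduces the problems and states the general theorem. Section 2.2 defines the violation we allow. Section 2.3 gives the recursion, and Section 2.4 completes the proof.

### 2.1 Problem Definition

Absolute values of vectors and matrices are taken entrywise. For $A\in\mathbb R^{m\times n}$, the robust counterpart of $\min\{c^\top x: Ax\ge b\}$ at level $\epsilon$ is

$$
z(\epsilon)=\min_x\left\{c^\top x+\epsilon|c|^\top|x| \;:\; Ax-\epsilon|A||x|\ge b+\epsilon|b|\right\}. \tag{P1}
$$

For the trade-off curve, let $a_{ij}$ and $b_i$ be perturbed by $e_{ij}\zeta_{ij}$ and $e_{i0}\zeta_{i0}$, where $0\le e_{ij}\le|a_{ij}|$ and $0\le e_{i0}\le|b_i|$. Each $\zeta_{ij}$ has support in $[-1,1]$, mean zero and mean absolute deviation $d_i$. Independence is not assumed. Put

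$$
g_i(x)=b_i-a_i^\top x+e_{i0}+\sum_{j=1}^n e_{ij}|x_j|,\qquad \omega_i(x)=|a_i|^\top|x|+|b_i|.
$$

If $Ax\ge b$, the worst-case expected sum of violations is $\sum_i\frac{d_i}2\max\{0,g_i(x)\}$ (Roos and den Hertog, 2020, Theorems 3 and 4). For a budget $\alpha\ge0$ and a margin $\kappa\ge0$, we consider

$$
\begin{aligned}
\varphi_\kappa(\alpha)=\min_x\;\;& c^\top x+\kappa|c|^\top|x|\\
\text{s.t. }\;& \sum_{i=1}^m \frac{d_i}2\max\{0,\,g_i(x)+\kappa\omega_i(x)\}\le\alpha\\
& a_i^\top x-b_i\ge\kappa\omega_i(x),\qquad i=1,\dots,m.
\end{aligned}\tag{P2}
$$

The trade-off curve is $\varphi_0$.

Finally, let $A_0,\dots,A_n$ be symmetric $m\times m$ matrices. Write $A(x)=\sum_{j=0}^n x_jA_j$ and $E(x)=\sum_{j=0}^n|x_j||A_j|$. A vector $x$ with $x_0=1$ satisfies $A(x)\succeq0$ under all symmetric entrywise relative perturbations of size at most $\epsilon$ if and only if

$$
v^\top A(x)v\ \ge\ \epsilon\,|v|^\top E(x)|v|\qquad\forall v\in\mathbb R^m. \tag{P3}
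$$

We use two models of computation. In the *real model*, we count additions, subtractions, multiplications, divisions and comparisons of real numbers. In the *bit model*, we count bit operations and allow *floating-point numbers* $q2^e$, where the rational $q$ and the integer $e$ are written in binary. Ordinary rational data are a special case. All algorithms are deterministic.

Let $D(x)$ be the diagonal matrix with entries $D_k(x)=\sum_j x_j|A_j(k,k)|$. For $\Gamma\ge1$, consider the system

$$
x\ge0,\quad x_0=1,\quad A(x)\succeq0,\quad x_j|A_j(k,l)|\le\Gamma\sqrt{D_k(x)D_l(x)}\quad\forall j,k,l. \tag{1}
$$

The last condition excludes huge off-diagonal terms that cancel. It is automatic for diagonal matrices, and Section 4 derives it from robustness.

**Theorem 1.** *Let $A_0,\dots,A_n$ have floating-point entries, let $\Gamma\ge1$ and $\eta\in(0,1)$ be rational, and let $L$ be the total input length. In $L^{O(\log(n+2))}$ bit operations, one can either correctly report that (1) has no solution, or find a floating-point vector $x\ge0$ with $x_0=1$ and*

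$$
A(x)\succeq-\eta D(x).
$$

### 2.2 Bounding the Violation at a Trial Scale

Fix a rational $\delta\in(0,1)$, to be chosen in Section 2.4. For a trial scale $s\in\mathbb R^{n+1}_+$, let $C(s)$ be the set of all $x$ with

$$
0\le x\le s,\qquad A(x)+\delta D(s)\succeq0,\qquad x_j|A_j(k,l)|\le\Gamma\sqrt{D_k(s)D_l(s)}\quad\forall j,k,l.
$$

This compact set contains $0$. Define

$$
f_j(s)=\max\{x_j: x\in C(s)\}.
$$

The allowed violation depends on $s$ and not on $x$. Hence $C(s)\subseteq C(s')$ for $s\le s'$, and $C(\lambda s)=\lambda C(s)$ for $\lambda>0$. So $f$ is monotone and positively homogeneous. Every positive multiple $x$ of a solution to (1) lies in $C(x)$, and thus satisfies $f(x)=x$.

For $J\subseteq\{0,\dots,n\}$ and $u\in\mathbb R^J$, let $2^u$ have entries $2^{u_j}$ on $J$ and zeros elsewhere. Put $F_j(u)=\log_2f_j(2^u)$ for $j\in J$, allowing the value $-\infty$. Then

$$
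u\le u'\ \Rightarrow\ F(u)\le F(u'),\qquad F(u+t\mathbf 1)=F(u)+t\mathbf 1. \tag{2}
$$

**Lemma 1.** *Let $u\in\mathbb Z^J$, $j\in J$ and an integer $\tau\ge0$ be given. There is a test that either fails or returns $x\in C(2^u)$ with $x_j\ge2^{u_j-\tau-3}$. It does not fail if $F_j(u)\ge u_j-\tau$. Its running time is polynomial in $L$, $\tau$ and the encoding lengths of $u$ and $\delta$. Each $x_l$ is a rational multiple of a number $t_l$, which is zero or a power of two and does not depend on $j$ or $\tau$.*

*Proof.* Let $s=2^u$. Apart from the matrix inequality, $C(s)$ is given by bounds $0\le x_l\le\hat t_l$. Choose $t_l$, zero or a power of two, with $\hat t_l/4\le t_l\le\hat t_l$. If $D_k(s)=0$, then $\hat t_l=0$ for every $A_l$ with a nonzero entry in row $k$. We may therefore delete such rows and the corresponding columns.

The matrices $B_l=t_lD(s)^{-1/2}A_lD(s)^{-1/2}$ have entries of absolute value at most $\Gamma$. Compute symmetric rational matrices $\tilde B_l$ with $\sum_l\|B_l-\tilde B_l\|\le\delta/4$ in spectral norm. Both $t_l$ and $\tilde B_l$ are found in polynomial time, since they only require products, quotients, square roots and sums of positive floating-point numbers to a given relative accuracy. Let

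$$
Y=\Big\{y\in[0,1]^J:\ \sum_l y_l\tilde B_l+\tfrac\delta2I\succeq0\Big\}.
$$

If $y\in Y$, then $(t_ly_l)_l\in C(s)$. Conversely, if $x\in C(s)$, then $y_l=x_l/(4t_l)$, with $0/0=0$, defines a point of $Y$. Thus $\max_{y\in Y}t_jy_j\ge f_j(s)/4$.

The set $Y$ lies in the unit cube and contains the cube $[0,\delta/(4(n+1)m\Gamma)]^J$. The ellipsoid method therefore finds, in polynomial time, a rational $y\in Y$ that maximizes $y_j$ to within $2^{-\tau-3}$ (Grötschel et al., 1988). Return $(t_ly_l)_l$ if $t_jy_j\ge2^{-\tau-3}s_j$, and fail otherwise. If $f_j(s)\ge2^{-\tau}s_j$, then $t_jy_j\ge2^{-\tau-2}s_j-2^{-\tau-3}s_j$, so the test succeeds. $\square$

### 2.3 Labeling the Variables

Fix $J$ and an integer $\tau\ge0$. An *instance* $(z,R,\mu,\nu)$ consists of a center $z\in\mathbb Z^J$, a radius $R\ge1$ that is a power of two, and positive weight vectors $\mu,\nu$ for which $\mu_j\nu_j$ is the same for all $j$. We write $\mu(S)=\sum_{j\in S}\mu_j$.

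A *lower witness* is a vector $p\in\mathbb R^J$ with $\|p-z\|_\infty\le R$ whose active set $S(p)=\{j:p_j>z_j-R\}$ satisfies

$$
\mu(S(p))\le1,\qquad F_j(p)\ge p_j-\tau\quad\forall j\in S(p).
$$

It *claims* $j$ if $p_j\ge z_j+\frac{15}{16}R$.

An *upper witness* is a vector $q\in\mathbb R^J$ with $\|q-z\|_\infty\le R$ whose active set $S(q)=\{j:q_j<z_j+R\}$ satisfies

$$
\nu(S(q))\le1,\qquad F_j(q)\le q_j-\tau-260\quad\forall j\in S(q).
$$

It claims $j$ if $q_j\le z_j-\frac{15}{16}R$.

A labeling $\chi\in\{-1,1\}^J$ is *correct* if it is $1$ on every index claimed by some lower witness, and $-1$ on every index claimed by some upper witness. The algorithm does not know the witnesses.

**Lemma 2.** *Let $R\le2^H$ and $\mu_j=\nu_j=1/(n+1)$. A correct labeling can be computed with $(H+2)^{O(\log(n+2))}$ recursive calls and tests of Lemma 1.*

*Proof.* We give a recursive procedure for all instances and prove its correctness by induction.

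*Base cases.* Suppose $\mu_j\nu_j>1$. Label $j$ with $-1$ if $\mu_j>1$, and with $1$ otherwise. In the first case $j$ is active for no lower witness. In the second, $\nu_j>1$, so $j$ is active for no upper witness. Claimed indices are active, so the labeling is correct.

Suppose next that $R\le2^{11}$. If a lower witness $p$ claims $j$, then (2) gives

$$F_j(z)\ge F_j(p)-R\ge z_j-\tau-128.$$

If an upper witness $q$ claims $j$, then

$$F_j(z)\le F_j(q)+R\le z_j-\tau-132.$$

The test of Lemma 1 with threshold $\tau+128$ succeeds in the first case and fails in the second. We label accordingly.

*The recursion.* Otherwise, put $h=R/4096$ and $z'=z$. A *step* computes a correct labeling $\chi$ for center $z'$, radius $32h$ and specified weights, and then replaces $z'$ by $z'+h\chi$. We proceed as follows.

1. Make 512 steps with weights $(\frac43\mu,\nu)$. This is the first pass.
2. Make 512 further steps with weights $(\mu,\frac43\nu)$. This is the second pass.
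3. Compute a correct labeling $\chi'$ for $(z',R/2,\mu,\nu)$.
4. Put $(\mu'_j,\nu'_j)=(\frac23\mu_j,2\nu_j)$ if $\chi'_j=1$, and $(\mu'_j,\nu'_j)=(2\mu_j,\frac23\nu_j)$ otherwise. Compute a correct labeling $\chi''$ for $(z,R,\mu',\nu')$.
5. Label $j$ with $1$ if it received more than 128 labels $1$ in the first pass. Otherwise, label it $-1$ if it received more than 256 labels $-1$ in the second pass. Otherwise, label it $\chi''_j$.

Throughout, $\|z'-z\|_\infty\le1024h=R/4$.

*Restricting a witness.* Let $p$ be a lower witness that claims some index. For the current $z'$, define

$$
M=\max_l\,(p_l-z'_l),\qquad \gamma_l=M-(p_l-z'_l)\ge0.
$$

We call $\gamma_l$ the gap of $l$. Since $M\ge\frac{11}{16}R$, and inactive indices have $p_l-z'_l\le-\frac34R$, every inactive index has a gap larger than $R$. For $r\le R/2$, set

$$
p'_l=\max\{p_l-M+r,\ z'_l-r\}.
$$

Relative to center $z'$ and radius $r$, the active set of $p'$ is $\{l:\gamma_l<2r\}\subseteq S(p)$. On this set, (2) gives $F_l(p')\ge F_l(p)-M+r\ge p'_l-\tau$. Hence $p'$ is a lower witness whenever this set has weight at most one, and it then claims all $l$ with $\gamma_l\le r/16$.

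Call a step *good* for $p$ if all indices with gap at most $2h$ receive label $1$. By the above, every step of the second pass is good. A step of the first pass is good unless

$$
\mu(\{l:\gamma_l<64h\})>\tfrac34. \tag{3}
$$

A good step lowers $M$ by exactly $h$. It leaves the gaps of indices labeled $1$ unchanged and lowers the other gaps by $2h$. An arbitrary step raises each gap by at most $2h$.

*If some step is not good for $p$, then $p$ is a witness in Step 4.* Consider the last such step, and let $T\subseteq S(p)$ be the set in (3) just before it. From then on, all gaps in $T$ stay below $66h$. The restriction of $p$ to the instance of Step 3 claims all indices with gap at most $R/32=128h$. So $\chi'=1$ on $T$, and the indices of $S(p)$ with $\chi'_l=-1$ have weight less than $\frac14$. Therefore

$$
\mu'(S(p))\le\tfrac23\,\mu(S(p))+\tfrac43\cdot\tfrac14\le1.
$$

The same statements hold for an upper witness $q$ that claims some index, with signs, weights and passes interchanged. Here $M=\max_l(z'_l-q_l)$, the gaps are $M-(z'_l-q_l)$, and the restriction is $q'_l=\min\{q_l+M-r,\ z'_l+r\}$. In particular, every step of the first pass is good for $q$. If some step is not good, then $q$ is a witness in Step 4.

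*Correctness for lower witnesses.* Let $p$ claim $j$. The initial gap of $j$ is at most $R/16=256h$. If $j$ receives more than 128 labels $1$ in the first pass, its final label is correct.

Otherwise, it receives at least 384 labels $-1$ in that pass. Gaps are nonnegative, so not all steps were good, and hence $\chi''_j=1$. Moreover, after the first pass $z'_j\le z_j-256h$. This gives $p_j-z'_j\ge R$, while $M\le R+512h$, so the gap of $j$ is at most $512h$. All steps of the second pass are good, so $j$ receives at most 256 labels $-1$ in it. Its final label is thus $\chi''_j=1$.

*Correctness for upper witnesses.* Let $q$ claim $j$. All steps of the first pass are good for $q$. So $j$ receives at most 128 labels $1$ in it, and its gap stays at most $256h$. If $j$ receives more than 256 labels $-1$ in the second pass, its final label is correct. Otherwise, it receives at least 256 labels $1$ in that pass, so not all steps were good. Its final label is then $\chi''_j=-1$.

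*Counting.* The 1025 calls in Steps 1, 2 and 4 multiply the product $\mu_j\nu_j$ by $\frac43$ and do not increase the radius. The call in Step 3 keeps the product and halves the radius. A path in the recursion tree thus has at most $k=O(\log(n+2))$ calls of the first kind and at most $H$ of the second. It is determined by its calls of the first kind and the numbers of calls of the second kind around them. The tree therefore has at most $(k+1)\,1025^k(H+1)^{k+1}$ nodes. All centers are integral and within distance $R$ of the original one, and all weights have $O(\log(n+2))$ bits. $\square$

### 2.4 Finding the Scale

We use one fact from real algebraic geometry. If a polynomial of degree at most four in $k$ variables, with integer coefficients of at most $B$ bits, has a real zero, then it has one of norm at most $2^{B2^{O(k)}}$ (see Basu and Roy, 2010).

*Proof of Theorem 1.* Suppose that (1) has a solution, and fix its support. The solutions with this support are described by quadratic equations in polynomially many variables: write $A(x)=YY^\top$, use squared slacks, and introduce a reciprocal for each nonzero $x_j$. After clearing denominators, the coefficients have $2^{O(L)}$ bits. Apply the fact above to the sum of the squared equations, and divide the resulting solution by its largest entry. For an integer $H\ge4$ given by a fixed polynomial in $L$, this yields $x^*$ with

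$$
f(x^*)=x^*,\qquad x^*_0>0,\qquad x_j^*\in\{0\}\cup[2^{-2^H},1]\quad\forall j.
$$

Since $H$ does not depend on $\delta$, we may set $\delta=\eta\,2^{-260H-3}/(n+1)$.

Start with $J=\{0,\dots,n\}$ and $u=0$. Run phases $i=0,\dots,H-4$, with $R=2^{H-i}$ and $\tau=260i$. A phase repeats the following until all labels are $1$:

- Apply Lemma 2 with center $u-R\mathbf 1$ and radius $R$.
- Lower $u_j$ by $R/16$ for each $j$ labeled $-1$.
- Remove from $J$ every index that has been lowered by more than $4R$ in this phase. If index $0$ is removed, report that (1) has no solution.

Each index is lowered at most 65 times per phase, so a phase has $O(n+1)$ rounds.

We show that at the start of each phase there is a vector $w\ge0$ with

$$
w_0>0,\qquad f(w)\ge2^{-\tau}w,\qquad w\le2^u,\qquad w_j\ge2^{u_j-4R}\ \text{ whenever }w_j>0. \tag{4}
$$

In the first phase, take $w=x^*$. While $w\le2^u$, the vector with entries $p_j=\max\{\log_2w_j,\ u_j-2R\}$ is a lower witness, by monotonicity. An index labeled $-1$ is not claimed by $p$, so $w_j<2^{u_j-R/16}$. Hence $w\le2^u$ persists during the phase, and only indices with $w_j=0$ are removed.

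At the end of the phase, consider the monotone map

$$
q\mapsto\Big(\min\big\{u_j,\ \max\{u_j-2R,\ F_j(q)+\tau+260\}\big\}\Big)_{j\in J}
$$

on the box $[u-2R\mathbf 1,u]$. By Tarski's theorem, it has a fixed point $q$. If $q_j<u_j$, then $F_j(q)+\tau+260\le q_j$. So $q$ is an upper witness. Since all labels are $1$, it claims no index, and thus $q_j>u_j-2R$ for all $j\in J$. The fixed point equation now gives $F_j(q)+\tau+260\ge q_j$ for all $j\in J$. Therefore $w=2^q$ satisfies (4) for the next phase.

The last phase has $R=16$. Its fixed point $q$ shows that

$$
F_j(u)\ge F_j(q)\ge u_j-32-260(H-3)\ge u_j-260H\qquad\forall j\in J.
$$

Run the test of Lemma 1 with threshold $260H$ for every $j\in J$. If a test fails, report that (1) has no solution. We have shown that no such report is made when (1) is solvable.

If all tests succeed, let $x$ be the sum of the returned vectors. It is a floating-point vector, by the last statement of Lemma 1. It satisfies $x\ge2^{-260H-3}\,2^u$, so $x_0>0$ and

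$$
A(x)\succeq-(n+1)\,\delta D(2^u)\succeq-\eta D(x).
$$

Return $x/x_0$. Neither this inequality nor the bound on the number of rounds uses solvability of (1). The running time follows from Lemmas 1 and 2. $\square$

## 3 Linear Constraints

### 3.1 General Approach

To handle arbitrary real data, we shorten their exponents. The following lemma is the preprocessing method of Frank and Tardos (1987), applied to logarithms. Appendix A shows that the logarithms need not be computed.

**Lemma 3.** *Given positive reals $y_1,\dots,y_d$ and an integer $N\ge2$, one can compute $\bar v\in\mathbb Z^d$ such that*

$$
\operatorname{sign}(k^\top\bar v)=\operatorname{sign}\Big(\sum_i k_i\log y_i\Big)\qquad\forall k\in\mathbb Z^d\text{ with }\|k\|_1\le N.
$$

*The length of $\bar v$ and the number of operations in the real model are polynomial in $d$ and $\log N$.*

The error in the next theorem is the componentwise backward error of Oettli and Prager (1964).

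**Theorem 2.** *Let $G\in\mathbb R^{m\times(n+1)}$ and $\eta\in(0,1)$. In $(m+n+\log(2/\eta))^{O(\log(n+2))}$ operations in the real model, one can either correctly report that*

$$
Gx\ge0,\qquad x\ge0,\qquad x_0=1 \tag{5}
$$

*has no solution, or find $x\ge0$ with $x_0=1$ and $Gx\ge-\eta|G|x$.*

*Proof.* We may assume that $\eta$ is a power of $\frac12$. Put

$$
\rho=\eta/32,\qquad\beta=1+\rho,\qquad K=(n+1)/\rho^2,\qquad N=(m+n+1)(K+2).
$$

Then $\beta^{-K}\le\rho/(n+1)$. For nonzero entries, let $w_{ij}=\log_\beta|G_{ij}|$. Apply Lemma 3 to $\beta$ and the nonzero $|G_{ij}|$, and divide the result by its entry for $\beta$, which is positive. This gives rationals $\bar w_{ij}$ of polynomial length such that

$$
k_0+\sum k_{ij}w_{ij}\quad\text{and}\quad k_0+\sum k_{ij}\bar w_{ij}\quad\text{have the same sign} \tag{6}
$$

for all integer $k$ with $\|k\|_1\le N$. Let $\bar G$ have the sign pattern of $G$, with nonzero entries of absolute value $\beta^{\bar w_{ij}}$.

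We first show that solutions can be transferred. Let $(P,P')$ be $(G,\bar G)$ or $(\bar G,G)$, and suppose $x\ge0$ and $Px\ge-\gamma|P|x$ with $\gamma\ge0$. We claim that some $x'\ge0$ with the same support satisfies

$$
P'x'\ge-2(\gamma+4\rho)|P'|x'. \tag{7}
$$

Consider only pairs $(i,j)$ with $P_{ij}x_j\ne0$, and put $r_i=(|P|x)_i$ and $\pi_{ij}=|P_{ij}|x_j/r_i$. Rows without such a pair need no attention. In the other rows, $\sum_j\pi_{ij}=1$. Choose integers $\ell_{ij}\in\{0,\dots,K\}$ with

$$
\pi_{ij}\le\beta^{-\ell_{ij}},\qquad\text{and}\qquad\pi_{ij}\ge\beta^{-\ell_{ij}-2}\ \text{ if }\ell_{ij}<K. \tag{8}
$$

In the unknowns $\log_\beta x_j$ and $\log_\beta r_i$, (8) is a system of difference constraints. Such a system is solvable exactly when its graph has no simple cycle of negative weight. These weights have the form (6) with $\|k\|_1\le N$. Hence there are positive $x'_j,r'_i$ for which $\pi'_{ij}=|P'_{ij}|x'_j/r'_i$ also satisfies (8). Then

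$$
\sum_j|\pi'_{ij}-\pi_{ij}|\le(\beta^2-1)+(n+1)\beta^{-K}\le4\rho.
$$

So $(P'x')_i\ge-(\gamma+4\rho)r'_i$ and $(|P'|x')_i\ge r'_i/2$. This proves (7).

Now compute a floating-point matrix $\tilde G$ of polynomial length with

$$
\bar G+8\rho|\bar G|\le\tilde G\le\bar G+9\rho|\bar G|.
$$

Apply Theorem 1, with tolerance $\rho$ and $\Gamma=1$, to the diagonal matrices formed by its columns. If (5) is solvable, then by (7) with $\gamma=0$ it is also solvable for $\tilde G$. A report of infeasibility is therefore correct for $G$.

Otherwise we obtain $x$ with $\tilde Gx\ge-\rho|\tilde G|x$, and so $\bar Gx\ge-11\rho|\bar G|x$. The slack in (8) allows us to find the $\ell_{ij}$ from polynomially accurate approximations. The Bellman–Ford algorithm, run with products in place of sums, then finds $x'$ in polynomially many real operations. By (7), $Gx'\ge-30\rho|G|x'$. Return $x'/x'_0$. All bit computations are simulated in the real model with polynomial overhead. $\square$

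We obtain exact answers when the data are randomly perturbed. This is a smoothed analysis in the sense of Spielman and Teng (2004), for perturbations that preserve zeros and orders of magnitude.

**Corollary 1.** *Let $G^0$ be any real matrix, $\epsilon\in(0,\frac12]$ and $\gamma\in(0,1)$. Let $G_{ij}=G^0_{ij}(1+\epsilon\zeta_{ij})$, where the $\zeta_{ij}$ are independent and uniform on $[-1,1]$. Given $G,\epsilon,\gamma$, an algorithm with $(m+n+\log(1/(\epsilon\gamma)))^{O(\log(n+2))}$ real operations solves (5) exactly, correctly reports infeasibility, or gives up. It gives up with probability at most $\gamma$.*

*Proof.* Let $\eta=\gamma\epsilon/(3m(n+1))$. Apply Theorem 2 to $G$ and to $G-2\eta|G|$. A report of infeasibility in the first run is correct. A vector returned in the second run solves (5) exactly. Give up if neither occurs.

Let $S_t$ be the event that (5) is solvable for $G+t|G^0|$. These events increase with $t$. Since $|G|\le\frac32|G^0|$, we give up only on $S_{3\eta}\setminus S_{-3\eta}$. Shifting one entry by $6\eta|G^0_{ij}|$ changes its distribution by at most $3\eta/\epsilon$ in total variation. Hence $\mathbb P(S_{3\eta})-\mathbb P(S_{-3\eta})\le\gamma$. $\square$

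### 3.2 Bounds for the Price of Robustness

The error in Theorem 2 has the same form as the uncertainty. It can thus be absorbed in the uncertainty level.

**Theorem 3.** *Let $A,b,c$ be real, let $0\le\epsilon<\epsilon'\le1$, and suppose that $z(\epsilon)$ and $z(\epsilon')$ are finite. In*

$$
\Big(m+n+\log\frac2{\epsilon'-\epsilon}\Big)^{O(\log(m+n))}
$$

*real operations, one can find a solution that is feasible for (P1) at level $\epsilon$, with objective value between $z(\epsilon)$ and $z(\epsilon')$.*

*Proof.* Splitting each variable into two nonnegative parts does not change $z$, and merging the parts preserves feasibility without raising the cost. So assume $x\ge0$. Write $A_t=A-t|A|$, $b_t=b+t|b|$ and $c_t=c+t|c|$. For $t=(\epsilon+\epsilon')/2$, the value $z(t)$ is finite by monotonicity. By linear duality, the system

$$
A_tx\ge b_t,\qquad A_t^\top y\le c_t,\qquad c_t^\top x\le b_t^\top y,\qquad x,y\ge0
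$$

is solvable. Apply Theorem 2 to it with $\eta=(\epsilon'-\epsilon)/4$. Every coefficient is at most twice the nominal one in absolute value, and $2\eta=t-\epsilon=\epsilon'-t$. The returned $x,y\ge0$ therefore satisfy

$$
A_\epsilon x\ge b_\epsilon,\qquad A_{\epsilon'}^\top y\le c_{\epsilon'},\qquad c_\epsilon^\top x\le b_{\epsilon'}^\top y.
$$

So $x$ is feasible at level $\epsilon$ and $y$ is dual feasible at level $\epsilon'$. Weak duality gives $b_{\epsilon'}^\top y\le z(\epsilon')$. $\square$

The same argument applies along the trade-off curve.

**Theorem 4.** *Let the data of (P2) be real, let $\kappa\in(0,1]$, and suppose that $\varphi_0(\alpha)$ and $\varphi_\kappa(\alpha)$ are finite. In $(m+n+\log(2/\kappa))^{O(\log(m+n))}$ real operations, one can find $x$ with $Ax\ge b$, worst-case expected sum of violations at most $\alpha$, and*

$$
\varphi_0(\alpha)\le c^\top x\le\varphi_\kappa(\alpha).
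$$

*Proof.* Write (P2) without margin as a linear problem in $x^+,x^-,v\ge0$. Its constraints are $Ax\ge b$, $v_i\ge g_i(x)$ and $\sum_i\frac{d_i}2v_i\le\alpha$, with $x$ replaced by $x^+-x^-$ and $|x|$ by $x^++x^-$. We apply Theorem 3 to this problem with levels $0$ and $t=\kappa/8$. It suffices to show that its robust optimal value at level $t$ is at most $\varphi_\kappa(\alpha)$.

Let $x$ be optimal for (P2) with margin $\kappa$, and let $x^\pm$ be its positive and negative parts. Omitting the argument $x$, put

$$
v_i=\frac{1-t}{1+t}\max\{0,\,g_i+\kappa\omega_i\}.
$$

The sign constraints, the nominal constraints and the budget constraint hold at level $t$, and the worst-case cost is at most $\varphi_\kappa(\alpha)$. The remaining constraints hold at level $t$ if $(1-t)v_i\ge g_i+2t\omega_i$. Nominal feasibility gives $g_i\le\omega_i$, so the maximum above is at most $2\omega_i$. Since $(1-t)^2/(1+t)\ge1-3t$,

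$$
(1-t)v_i\ge g_i+\kappa\omega_i-6t\omega_i=g_i+2t\omega_i.\qquad\square
$$

The dependence on the margin is quasi-polynomial in $\log(1/\kappa)$, so $\kappa$ may be exponentially small. Equality constraints may leave no margin at all. Theorem 4 then does not apply. For nonnegative variables, Theorem 2 still attains any achievable target for cost and violation, up to a relative error $\eta$ in the coefficients of the linear formulation.

## 4 Semidefinite Constraints

### 4.1 Removing the Bound on the Solution

The factor $\pi/2$ below, and the Gaussian argument for it, come from the matrix cube theorem of Ben-Tal and Nemirovski (2002). What is new is the running time in the absence of a bound on the solution.

**Theorem 5.** *Let $A_0,\dots,A_n$ have floating-point entries, let $\epsilon,\theta\in(0,1]$ be rational, and let $L$ be the total input length. In $L^{O(\log L)}$ bit operations, one can either find a solution to (P3) at level $\epsilon$, or correctly report that (P3) is infeasible at level $\frac\pi2(1+\theta)\epsilon$. Each entry of the solution is given as a difference of two floating-point numbers.*

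*Proof.* As before, split the variables and assume $x\ge0$. Put $\epsilon_1=(1+\theta)\epsilon$, and consider

$$
A(x)-\Lambda\succeq0,\qquad\Lambda-\epsilon_1E(x)\succeq0,\qquad\Lambda=\operatorname{Diag}(\lambda),\quad x,\lambda\ge0,\quad x_0=1. \tag{9}
$$

Suppose that $x$ solves (P3) at level $\frac\pi2\epsilon_1$. We show that it extends to a solution to (9). Write $A=A(x)$ and $E=E(x)$. By compactness, it suffices to find, for each $t>0$, a diagonal $\Lambda$ with $\epsilon_1E-tI\preceq\Lambda\preceq A+tI$.

If there is none, separation gives $Y,Z\succeq0$, not both zero, with

$$
\langle Y,A+tI-\Lambda\rangle+\langle Z,\Lambda-\epsilon_1E+tI\rangle\le0
$$

for all diagonal $\Lambda$. So $Y$ and $Z$ have the same diagonal, and

$$
\langle Y,A\rangle<\epsilon_1\langle Z,E\rangle\le\epsilon_1\sum_{k,l}E_{kl}\sqrt{Y_{kk}Y_{ll}}.
$$

Let $v$ be a centered Gaussian vector with covariance $Y$. For standard Gaussians with correlation $r$, the expected absolute product is $\frac2\pi(\sqrt{1-r^2}+r\arcsin r)\ge\frac2\pi$. Hence $\mathbb E\,v^\top Av<\frac\pi2\epsilon_1\,\mathbb E\,|v|^\top E|v|$, which contradicts (P3).

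View (9) as one block diagonal inequality. Its second block gives $\epsilon_1E_{kl}\le\sqrt{\lambda_k\lambda_l}$ for $k\ne l$, and in both blocks the $k$th entry of $D$ is at least $\lambda_k$. So every solution to (9) satisfies the last condition of (1) with $\Gamma=1/\epsilon$.

Apply Theorem 1 with $\eta=\theta\epsilon/7$. A report of infeasibility is correct by the above. Otherwise, let $(x,\lambda)$ be the output. For $v\in\mathbb R^m$, put $a=v^\top\Lambda v$ and $e=|v|^\top E(x)|v|$. Note that $\sum_kE_{kk}(x)v_k^2\le e$. Evaluating the first block at $v$ and the second at $|v|$ gives

$$
v^\top A(x)v\ge(1-\eta)a-\eta e,\qquad(1+\eta)a\ge(1-\eta)\epsilon_1e.
$$

Since $\epsilon_1\le2$, it follows that

$$
v^\top A(x)v\ge\big((1-3\eta)\epsilon_1-\eta\big)e\ge(\epsilon_1-7\eta)e=\epsilon e.\qquad\square
$$

Linear constraints and a target for the objective can be included as blocks of order one, subject to the same uncertainty.

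### 4.2 Relation to Mean Payoff Games

A polynomial bound in Theorem 1 or Theorem 5 would give a polynomial algorithm for mean payoff games. The reduction uses the exponential substitution of Schewe (2009) and Allamigeon et al. (2014).

**Proposition 1.** *Solving mean payoff games reduces in polynomial time to distinguishing systems that are robustly feasible at level $\epsilon$ from systems that are nominally infeasible. This holds for linear systems with floating-point data and $\epsilon=\frac13$. It also holds for (P3) with bounded integer data, blocks of order at most two, and a rational $\epsilon>0$ that is part of the input.*

*Proof.* Mean payoff games reduce to deciding whether a system of inequalities $u_i\le\max\{u_j,u_k\}+w$, with integers $w$ in binary, has a solution $u\in\mathbb Z^n$ (Möhring et al., 2004; Atserias and Maneva, 2011). Let $T=8^{n+1}$. Require $x_i\ge1$ for all $i$. For each inequality, add a variable $t$ and the constraints

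$$
t\le4x_j+4x_k,\qquad x_i\le T^wt.
$$

Given a solution $u$, shifted so that $u\ge\mathbf 1$, the choice $x_i=T^{u_i}$ and $t=2(x_j+x_k)$ is feasible at level $\frac13$.

Conversely, if $x$ is nominally feasible, then $u=\log_Tx$ satisfies each inequality up to $1/(n+1)$. Add a constant to $u$ so that all $n$ fractional parts are at least $1/(n+1)$. Then $\lfloor u\rfloor$ is an exact solution.

For the second statement, consider the constraints

$$
\begin{pmatrix}z_{l-1}&z_l\\ z_l&y\end{pmatrix}\succeq0\quad(l=1,\dots,r),\qquad y\le2^\sigma z_r,
$$

where $\sigma=\pm1$. For $y>0$ they imply $y\le2^{\sigma2^r}z_0$. Let $\lambda=(1-\epsilon)/(1+\epsilon)$. The choice $z_l=\lambda\sqrt{z_{l-1}y}$ satisfies them at level $\epsilon$ whenever $0<y\le(\lambda^32^\sigma)^{2^r}z_0$.

Write $T^w=2^W$. If $W\ne0$, replace $x_i\le2^Wt$ by a chain of such gadgets, one for each nonzero binary digit of $|W|$. Nominally, the chain implies the constraint it replaces. At level $\epsilon$, it loses at most a factor $\lambda^{3|W|}$. Choose $\epsilon$ of polynomial length so that $\lambda^{3|W|+1}\ge\frac12$ for all inequalities. The same $x$ and $t$ then remain robustly feasible. $\square$

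## 5 Conclusion

In this paper we study how the effort of finding robust solutions depends on the magnitudes in a problem with relative uncertainty. For linear problems, a small amount of conservatism gives a quasi-polynomial operation count that is independent of the data. This applies to the standard robust counterpart and to the trade-off with worst-case expected violation, provided the slightly more conservative problem is feasible and the original one is bounded. For semidefinite constraints, conservatism $\frac\pi2(1+\theta)$ is attained in quasi-polynomial time, even when all solutions have exponentially many digits.

The main tool is to allow violation in proportion to a trial scale. This turns a convex feasibility problem into a monotone one, while the resulting error keeps the form of the uncertainty and can be absorbed by it.

Two questions remain for further research. The first is whether the bit complexity can be made polynomial, which by Proposition 1 requires progress on mean payoff games. The second is whether exact equality constraints can be kept exact within the same bounds.

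## A Proof of Lemma 3

*Proof.* We represent a vector $v$ by the reals $e^{v_i}$, starting from $v_i=\log y_i$. By repeated squaring, we can form any integer combination of the $v_i$, and test its sign, in a number of operations polynomial in the length of its coefficients.

Let $Q=2^{d^2}(4N)^d$. If $v\ne0$, find its largest entry in absolute value, and use bisection to compute a rational vector $r$ with

$$
\big\|r-v/\|v\|_\infty\big\|_\infty\le\frac1{4NQ}.
$$

The algorithm of Lenstra et al. (1982) finds, in polynomial time, $p\in\mathbb Z^d$ and an integer $1\le q\le Q$ with $\|qr-p\|_\infty\le1/(4N)$. Put $v'=qv-\|v\|_\infty\,p$. Then

$$
\|v'\|_\infty\le\frac{\|v\|_\infty}{2N},\qquad\|p\|_\infty\le Q.
$$

If $v_i$ is $0$ or $\pm\|v\|_\infty$, then $v'_i/\|v\|_\infty$ is an integer of absolute value less than one, and so it is zero. Hence $v'$ has smaller support than $v$.

For integer $k$ with $\|k\|_1\le N$, we have

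$$
q\,k^\top v=\|v\|_\infty\,k^\top p+k^\top v',\qquad|k^\top v'|\le\tfrac12\|v\|_\infty.
$$

So $k^\top v$ has the sign of $k^\top p$ if this is nonzero, and the sign of $k^\top v'$ otherwise.

Repeat with $v'$ until the zero vector is reached. This gives vectors $p^1,\dots,p^t$ with $t\le d$. The sign of $k^\top v$ is that of the first nonzero $k^\top p^i$, and is zero if there is none. Since $|k^\top p^i|\le NQ$, the vector

$$
\bar v=\sum_{i=1}^t(2NQ+1)^{t-i}p^i
$$

has the required signs. Its length and the number of operations are polynomial in $d$ and $\log N$. $\square$
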